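# Which Generative Mappings Are Optimal in Some Feature Space?

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the mappings that become Wasserstein-2 optimal when both domains are passed through one encoder of bounded distortion. A bi-Lipschitz mapping has this property if and only if it is already optimal up to a constant factor $C$ for every source distribution. If its bi-Lipschitz constant is $L$, the least possible distortion lies between $\sqrt C$ and $O(L^2\sqrt C)$, independently of the dimension $D$. For fixed $L$ and $C$, the encoder appends $O(D)$ features to the input, and the latent potential is smooth and strongly convex. We also show that $\lfloor D/2\rfloor$ extra features can be necessary, and that the equivalence fails without the bi-Lipschitz assumption.

## 1 Introduction

Wasserstein-2 generative networks (Korotin et al., 2021) fit generators that are gradients of convex functions, i.e. **cycle monotone** mappings. In their style transfer experiments, the generator recolours trees but does not replace snow with grass. Korotin et al. suggest that the desired mapping may not be cycle monotone. As a remedy, left for future work, they propose to use a quadratic cost $\frac12\|u(x)-u(y)\|^2$ on **features** $u$ of the images.

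This raises a question: **which mappings $g$ become cycle monotone for a suitable encoder $u$?** Equivalently, when can one solve
$$\nabla\psi\circ u=u\circ g\tag{1}$$
with a convex $\psi$?

With two encoders the question is empty, since the second one can undo $g$. With one encoder it is not. A point may be both an input and an output of $g$, and it must receive the same code in both roles.

There is an evident necessary condition. If $u$ distorts distances by a bounded factor, then $g$ must be optimal up to a bounded factor in the original space. This looks much weaker than (1). Approximate optimality is a coarse inequality, whereas being a gradient imposes exact differential identities. We prove that the condition is nevertheless sufficient.

The **main contributions** are:

1. A necessary and sufficient condition for (1), which determines the least distortion up to a factor $O(L^2)$ in every dimension.
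2. A guarantee that minimizing the objective of Korotin et al. in the constructed feature space recovers $g$ itself.
3. A dynamical form of the condition: for smooth mappings with hyperbolic fixed points, chain recurrence is the only obstruction.
4. Two limitations: the latent space may have to be one and a half times as large as the data space, and the dependence on $L$ cannot be removed.

**Outline.** Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 describes the encoder and states the results. Section 5 contains examples. The proofs are in Appendix A.

## 2 Related Work

**Learned transport costs.** Klein et al. (2023) learn structured costs, some of which amount to a linear encoder. Howard et al. (2024) learn costs $h(u(x)-u(y))$, where $u$ is a normalizing flow. They remark that one shared flow may fail to fit the prescribed pairs, and they then use two. Inverse optimal transport, e.g. Peyré et al. (2026), studies whether the cost behind an observed plan is identifiable. Uscidda & Cuturi (2023) measure the suboptimality of a mapping by the Monge gap, and our constant $C$ is a multiplicative, worst-case version of it. To our knowledge, the solvability of (1) has not been characterized before.

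**Gradient structures.** The closest results concern continuous time. Bárta et al. (2012) show that a vector field with a strict Lyapunov function is a gradient for some Riemannian metric away from its zeros. Brooks & Maas (2022) determine when such a metric exists across nondegenerate analytic zeros. In those problems the metric is chosen locally and glued by a partition of unity. In (1), distances between far-apart points matter, and all of them must be Euclidean. The link between Lyapunov functions and chain recurrence is due to Conley (1978). Fathi & Pageault (2015) obtain Lyapunov functions by optimizing over chains, as we do.

**Tools.** We use a variant of the quasi-helix of Kahane (1981), the colouring device of Assouad (1983), and oscillating corrections in the spirit of Nash (1954). The constants are made dimension-free by Kashin representations (Kashin, 1977; Lyubarskii & Vershynin, 2010). The last step is the convex interpolation argument of Taylor et al. (2017).

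## 3 Preliminaries

Throughout, $K\subset\mathbb R^D$ is nonempty and $g:K\to\mathbb R^D$. We write $gx=g(x)$ and $v(x)=gx-x$, and denote push-forwards by $g\circ\mathbb P$. The letter $c$ denotes absolute constants, which may change from line to line. The mapping $g$ is **$L$-bi-Lipschitz** ($L\ge1$) if it is injective and both $g$ and $g^{-1}$ are $L$-Lipschitz.

An **encoder of distortion $\Lambda$** is a map $u$ from $\mathbb R^D$ to a Hilbert space with
$$\|z-z'\|\le\|u(z)-u(z')\|\le\Lambda\|z-z'\|.$$

A **cycle** is a list $x_1,\dots,x_N\in K$, with $x_{N+1}=x_1$. Its **jumps** are the numbers $\|gx_n-x_{n+1}\|$. For a cycle and any feature map $u$, put
$$S(u)=\sum_n\langle u(gx_n),u(x_n)-u(x_{n+1})\rangle=\frac12\sum_n\Big[\|u(gx_n)-u(x_{n+1})\|^2-\|u(gx_n)-u(x_n)\|^2\Big].\tag{2}$$
We call $g$ **cycle monotone under $u$** if $S(u)\ge0$ for every cycle. Note that $S$ is additive under concatenation of features.

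We call $g$ **$C$-optimal** ($C\ge1$) if every cycle satisfies
$$\sum_n\|gx_n-x_n\|^2\le C\sum_n\|gx_n-x_{n+1}\|^2.\tag{3}$$
For measurable $g$, this is equivalent to
$$\int\tfrac12\|gx-x\|^2\,d\mathbb P(x)\le C\cdot\mathbb W_2^2(\mathbb P,g\circ\mathbb P)$$
for all $\mathbb P$ on $K$ such that $\mathbb P$ and $g\circ\mathbb P$ have finite second moments. Here $\mathbb W_2^2$ uses the cost $\frac12\|x-y\|^2$. For empirical measures, the equivalence follows by splitting an optimal permutation into cycles. The general case follows by sampling.

## 4 From Approximate to Exact Optimality

Subsection 4.1 outlines the construction, and Subsection 4.2 states the results.

### 4.1 Encoder

The encoder has three blocks.

1. The **input** itself. Each pair $x=x_n$, $x'=x_{n+1}$ contributes $\frac12\|x-x'\|^2+\langle v(x),x-x'\rangle$ to (2). The second term has no sign.
2. A **corrector**, which cancels that term. It places matching oscillations around $x$ and around $gx$. Since the encoder is shared, the oscillations also interact in unwanted ways.
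3. A **clock**, which pays for these interactions. Condition (3) assigns to every point a time interval that $g$ moves forward. The clock encodes it on a curve whose squared chords equal elapsed times. Forward moves then telescope in (2), and backward moves leave a positive remainder. Every unwanted interaction involves such a backward move.

### 4.2 Representation Properties

**Theorem 4.1 (Characterization of Latent Optimal Mappings).**

1. **Necessity.** *If $g$ is cycle monotone under an encoder of distortion $\Lambda$, then $g$ is $\Lambda^2$-optimal.*
2. **Sufficiency.** *Let $g$ be $L$-bi-Lipschitz and $C$-optimal. Then there is an encoder $u:\mathbb R^D\to\mathbb R^m$ of distortion $\Lambda$, whose first $D$ coordinates are the input, with*
$$\Lambda\le cL^2\sqrt C,\qquad m\le(2LC)^cD,$$
*and there is a $\frac1{8\Lambda^2}$-strongly convex, $33L^2\Lambda^2$-smooth function $\psi:\mathbb R^m\to\mathbb R$ such that $\nabla\psi(u(x))=u(gx)$ for all $x\in K$.*

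If (1) holds with an encoder and a smooth, strongly convex $\psi$, then $g$ is automatically bi-Lipschitz. Hence **such a representation exists if and only if $g$ is bi-Lipschitz and $C$-optimal for some $C$.** Nothing is assumed about $K$ or about the fixed points of $g$.

One encoder serves all source distributions, and the decoder is the projection $\mathrm{pr}$ onto the first $D$ coordinates. Recall the regularized correlations of Korotin et al. (2021), where $T$ is the gradient of the second potential:
$$\mathrm{Corr}(\mathbb P,\mathbb Q\mid\psi^\dagger,T;\lambda)=\int\psi^\dagger d\mathbb P+\int\Big[\langle Ty,y\rangle-\psi^\dagger(Ty)+\tfrac\lambda2\|\nabla\psi^\dagger(Ty)-y\|^2\Big]d\mathbb Q(y).$$
The true correlation $\mathrm{Corr}(\mathbb P,\mathbb Q)$ is the maximum of $\mathbb E\langle x,y\rangle$ over couplings.

**Theorem 4.2 (Recovery Property).** *Take $g,u,\psi$ as in Theorem 4.1(2). Let $\mathbb P$ be a distribution on $K$ with finite second moment, and let $\mathbb Q=g\circ\mathbb P$. Let $\psi^\dagger$ be $\frac1\lambda$-strongly convex and $\mathcal B^\dagger$-smooth, with*
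$$\mathrm{Corr}(u\circ\mathbb P,u\circ\mathbb Q\mid\psi^\dagger,T;\lambda)\le\mathrm{Corr}(u\circ\mathbb P,u\circ\mathbb Q)+\epsilon.$$
*Then $\int\|\mathrm{pr}\,\nabla\psi^\dagger(u(x))-gx\|^2d\mathbb P\le2\mathcal B^\dagger\epsilon$. For $\lambda\ge8\Lambda^2$, the value $\epsilon=0$ is attained.*

A point is **chain recurrent** if it lies on cycles all of whose jumps are arbitrarily small. A fixed point is **hyperbolic** if the Jacobian there has no eigenvalue of modulus one.

**Theorem 4.3 (Dynamical Criterion).** *Let $K$ be compact, and let $g$ be bi-Lipschitz on $K$ and $C^1$ near $K$. Assume that its fixed points in $K$ are hyperbolic. Then $g$ is cycle monotone under some encoder if and only if every chain recurrent point is fixed.*

The last result shows that two aspects of Theorem 4.1 are unavoidable.

**Theorem 4.4 (Limitations).**

1. **Extra dimensions.** *For every $D\ge2$ there is a smooth, bi-Lipschitz, $2$-optimal mapping on a compact domain in $\mathbb R^D$ with the following property. If it is cycle monotone under a continuous injective $u:\mathbb R^D\to\mathbb R^m$, then $m\ge\lfloor3D/2\rfloor$.*
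2. **Dependence on $L$.** *In some fixed dimension, there is an injective $6$-optimal mapping that is not cycle monotone under any encoder. Its finite restrictions are bi-Lipschitz and require unbounded distortion.*

In particular, a shared normalizing flow, for which $m=D$, is strictly less expressive than an encoder that appends features.

## 5 Examples

**Attribute transfer.** Suppose that $\|v(x)\|\le b$, and that $g$ raises some $1$-Lipschitz score $f$ by at least $a>0$ at every point. The jumps of a cycle sum to at least $\sum_n[f(gx_n)-f(x_{n+1})]\ge Na$. By Cauchy–Schwarz, $g$ is $(b/a)^2$-optimal. Taking $f=\operatorname{dist}(\cdot,K)$, we see that every bi-Lipschitz mapping between two bounded, separated image domains has the form (1).

**Rotations.** A nontrivial rotation of the plane preserves the standard Gaussian. It is therefore not $C$-optimal for any $C$, and no encoder helps. This holds even for small angles, where the rotation is monotone.

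**Contractions.** If $g:\mathbb R^D\to\mathbb R^D$ is $q$-Lipschitz with $q<1$, then
$$\|v(x_{n+1})\|\le q\|v(x_n)\|+(1+q)\|gx_n-x_{n+1}\|.$$
So (3) holds with $\sqrt C=\frac{1+q}{1-q}$. Thus any rotation multiplied by $0.99$ has the form (1), and so does $gx=-x/2$. In the last case, the cycles $(0,x)$ show that the encoder cannot be differentiable at $0$. The Lipschitz regularity in Theorem 4.1 therefore cannot be raised to $C^1$.

## 6 Conclusion

For bi-Lipschitz generators, passing to features of bounded distortion turns approximate optimality into exact optimality, and it achieves nothing more. This is a statement about expressive power: the encoder depends on $g$, and we do not claim that it can be learned from unpaired data. The best dependence of the distortion on $L$ remains open.

## A Proofs

Subsection A.1 constructs two auxiliary feature maps. Subsection A.2 proves Theorems 4.1 and 4.2. Subsections A.3 and A.4 prove Theorems 4.3 and 4.4.

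### A.1 Two Auxiliary Feature Maps

**Lemma A.1 (Locally exact helix).** *For every integer $J\ge2$ there is a curve $\gamma:\mathbb R\to\mathbb R^{4J+2}$ such that:*

*(a) $\|\gamma(s)-\gamma(t)\|^2=|s-t|$ whenever $k\in\mathbb Z$, $s,t\in2^k\mathbb Z$ and $|s-t|\le J2^k$;*

*(b) $\big|\|\gamma(s)-\gamma(t)\|^2-|s-t|\big|\le cJ^{-1/2}|s-t|$ for all $s,t$.*

*Proof.* Call level $k$ good if the increments $e_j=\gamma((j+1)2^k)-\gamma(j2^k)$ have squared norm $2^k$ and satisfy $e_i\perp e_j$ for $0<|i-j|\le J$. A good level satisfies (a).

Set $\gamma(0)=0$, and make a level $k_0$ good by cycling through an orthogonal basis. Given a good level $k$, choose vectors $n_j$ of squared norm $2^k$ one at a time. Take $n_j$ orthogonal to all $e_i$, and to all previously chosen $n_i$, with $|i-j|\le J$. These are at most $4J+1$ constraints. Splitting $e_j$ into $(e_j+n_j)/2$ and $(e_j-n_j)/2$ makes level $k-1$ good.

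Let $t_k=2^k\lfloor2^{-k}t\rfloor$. For dyadic $t$ and $k\le k_0$,
$$\|\gamma(t)-\gamma(t_k)\|\le\sum_{i<k}2^{i/2}\le3\cdot2^{k/2}.$$
So $\gamma$ extends to $\mathbb R$ and is uniformly $\frac12$-Hölder at distances up to $2^{k_0}$. Let $k_0\to\infty$ and apply Arzelà–Ascoli. In the limit all levels are good.

For (b), choose $k$ with $J2^k/4<|s-t|\le J2^k/2$ and apply (a) to $s_k,t_k$. This gives
$$\big|\|\gamma(s)-\gamma(t)\|-|s-t|^{1/2}\big|\le7\cdot2^{k/2}\le14J^{-1/2}|s-t|^{1/2}.\qquad\square$$

**Lemma A.2 (Bounded features for a linear form).** *There are maps $\theta:\mathbb R^D\to\mathbb R^{4D+1}$ and $\Theta:\mathbb R^D\times\mathbb R^D\to\mathbb R^{4D+1}$, bounded by $c$ and $c$-Lipschitz, such that for all $x,x'$ and all $\|y\|\le1$,*
$$\big|\langle\Theta(x,y),\theta(x')\rangle-4-\langle y,x-x'\rangle\big|\le\tfrac18\|x-x'\|^2.$$

*Proof.* Put $M=2D$. Kashin's theorem gives an absolute $\delta>0$ and a linear isometry $\Omega:\mathbb R^D\to\mathbb R^M$ with $\|\Omega\xi\|_1\ge\delta\sqrt M\|\xi\|$ for all $\xi$. By Cauchy–Schwarz, deleting at most $\delta^2M/4$ coordinates of $\Omega\xi$ leaves a vector of norm at least $\frac\delta2\|\xi\|$.

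Let $r=8/\delta^2$ and $\tau=2r/(\delta\sqrt M)$. Let $\mathrm{clip}$ truncate each coordinate to $[-\tau,\tau]$. If $\|\zeta\|\le r$, at most $\delta^2M/4$ coordinates of $\Omega\zeta$ have modulus $\ge\tau$. Hence $F(\zeta)=\Omega^\top\mathrm{clip}(\Omega\zeta)$ is the gradient of a function that is $\frac{\delta^2}4$-strongly convex on this ball.

For $\|y\|\le1$ and $\|\zeta\|=r$ we have $\langle F(\zeta)-y,\zeta\rangle>0$. So $F(\zeta)=y$ has a unique solution $\zeta(y)$ in the ball, and it is $4/\delta^2$-Lipschitz in $y$. Thus $a(y)=\mathrm{clip}(\Omega\zeta(y))$ is $c$-Lipschitz and satisfies
$$\Omega^\top a(y)=y,\qquad\|a(y)\|_\infty\le\tau.$$
Extend $a$ to all $y$ by projecting onto the unit ball. With $\omega=1/(4\tau)$, define in $\mathbb R\times\mathbb C^M$
$$\theta(x)=\Big(2,\big(\omega^{-1}e^{i\omega(\Omega x)_j}\big)_j\Big),\qquad\Theta(x,y)=\Big(2,\big(-i\,a_j(y)e^{i\omega(\Omega x)_j}\big)_j\Big).$$
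Since $M\tau^2\le c$, both maps are bounded and Lipschitz with absolute constants. Their real inner product is $4+\sum_ja_j(y)\omega^{-1}\sin(\omega\xi_j)$, where $\xi=\Omega(x-x')$. The claim follows from $|\sin s-s|\le s^2/2$. $\square$

### A.2 Proofs of the Main Results

**Proof of Theorem 4.1.** Necessity follows from (2):
$$\sum_n\|gx_n-x_n\|^2\le\sum_n\|u(gx_n)-u(x_n)\|^2\le\sum_n\|u(gx_n)-u(x_{n+1})\|^2\le\Lambda^2\sum_n\|gx_n-x_{n+1}\|^2.$$

The proof of sufficiency has six parts. For $x,x'\in K$ we write $d=\|x-x'\|$. The notation $S(u)\succeq F$ means that $S(u)\ge\sum_nF(x_n,x_{n+1})$ for every cycle. For example,
$$S(\mathrm{id})\succeq\tfrac12d^2+\langle v(x),x-x'\rangle.\tag{4}$$

**Part 1. Time Intervals.**

Give the step $x\to x'$ the weight $\|v(x)\|^2-C\|gx-x'\|^2$. By (3), cycles have nonpositive weight. Let $h(x)$ be the supremum of the weights of paths from a fixed base point to $x$. It is finite, and
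$$h(x')\ge h(x)+\|v(x)\|^2-C\|gx-x'\|^2.$$
For $z\in\mathbb R^D$ define
$$f_-(z)=\sup_{x\in K}\big[h(x)+\|v(x)\|^2-3C\|z-gx\|^2\big],\qquad f_+(z)=\inf_{x\in K}\big[h(x)+3C\|z-x\|^2\big],$$
$$\rho(z)=\inf_{x\in K}\big(\|z-x\|^2+\|z-gx\|^2\big)^{1/2}.$$
Since $\|gx-x'\|^2\le3(\|gx-z\|^2+\|z-z'\|^2+\|z'-x'\|^2)$, we have
$$f_-(z)\le f_+(z')+3C\|z-z'\|^2.\tag{5}$$
In particular, $f_\pm$ are finite and $0\le f_+-f_-\le3C\rho^2$. Also, for $x\in K$,
$$f_-(x)\le f_+(x)\le h(x)\le f_-(gx)-\|v(x)\|^2.\tag{6}$$

The function $f_-+3C\|\cdot\|^2$ is convex. At a point $z$ of differentiability, (5) therefore gives
$$\langle\nabla f_-(z),e\rangle-6C\|e\|^2\le f_+(z)-f_-(z)\quad\text{for all }e.$$
Hence $\|\nabla f_-\|^2\le24C(f_+-f_-)$. The same bound holds for $f_+$, since $f_+-3C\|\cdot\|^2$ is concave.

The function $\rho$ is $\sqrt2$-Lipschitz. For $x,x'\in K$ we have $\|v(x)\|\le\|x-gx'\|+L\|x-x'\|$ and $\|v(x)\|\le\|gx-x'\|+L\|gx-gx'\|$. It follows that
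$$\|v(x)\|/(2L)\le\rho(x),\ \rho(gx)\le\|v(x)\|.\tag{7}$$

Set $\ell=f_--\rho^2/2$ and $r=f_++\rho^2/2$. Let $I_z=[\ell(z),r(z)]$, with length $w(z)$ and midpoint $t(z)$. The functions $\ell,r$ are locally Lipschitz, and the bounds above give
$$r(x)\le\ell(gx)\ \text{ on }K,\qquad\rho^2\le w\le4C\rho^2,\qquad\|\nabla\ell\|,\|\nabla r\|\le7\sqrt{Cw}\ \text{ a.e.}\tag{8}$$
Consequently $\sqrt w$ is $7\sqrt C$-Lipschitz, and
$$\operatorname{diam}(I_z\cup I_{z'})\le c\big(\sqrt{w(z)}+\sqrt C\|z-z'\|\big)^2.\tag{9}$$

**Part 2. Partition of Unity.**

Let $\chi(s)=(1-|s|)_+$. For a dyadic interval $A=[j2^k,(j+1)2^k]$, put
$$p_A(z)=\chi\big(\log_2w(z)-k-3\big)\,\chi\big(2^{-k}t(z)-j\big),$$
with $p_A(z)=0$ if $w(z)=0$. Define $\eta_A$ in the same way, with $\sin(\frac\pi2\chi)$ in place of $\chi$. Call $A$ **active** at $z$ if $p_A(z)>0$, or equivalently $\eta_A(z)>0$. The definitions and (8) give the following facts.

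- At most four intervals are active at $z$. Each lies in $I_z$ and satisfies $w(z)/16<|A|<w(z)/4$.
- If $w(z)>0$, then $\sum_Ap_A(z)=\sum_A\eta_A(z)^2=1$.
- We have $\eta_A\le3p_A$, and both functions are $c\sqrt{C/|A|}$-Lipschitz.

**Part 3. The Clock.**

Define probability measures on $I_z$ by
$$\mu_z=\sum_Ap_A(z)\cdot\tfrac12(\delta_{\min A}+\delta_{\max A}),$$
with $\mu_z=\delta_{t(z)}$ if $w(z)=0$. Take $\gamma$ from Lemma A.1, with $J$ to be chosen in Part 5, and set $b(z)=\int\gamma\,d\mu_z$.

The map $b$ is $c\sqrt C$-Lipschitz. If $\sqrt{w(z)}\le14\sqrt C\|z-z'\|$, the required bound follows from (9) and Lemma A.1(b). Otherwise $w(z)$, $w(z')$ and $\operatorname{diam}(I_z\cup I_{z'})$ are comparable, and
$$b(z)-b(z')=\sum_A\big(p_A(z)-p_A(z')\big)\Big[\tfrac12\gamma(\min A)+\tfrac12\gamma(\max A)-\gamma(t(z))\Big].$$
This sum has at most eight nonzero terms, each of norm at most $c\sqrt{C/w(z)}\,\|z-z'\|\sqrt{w(z)}$.

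For $x,x'\in K$, put
$$\Gamma(x,x')=\iint(t-s)_+\,d\mu_{gx}(s)\,d\mu_{x'}(t),$$
$$e(x,x')=\iint\big(\|\gamma(s)-\gamma(t)\|^2-|s-t|\big)\,d\mu_{gx}(s)\,d\mu_{x'}(t).$$
By (8), $\Gamma(x,x)=0$. Let $\bar\mu_z$ be the mean of $\mu_z$. Since $|s-t|=(s-t)+2(t-s)_+$,
$$-2\langle b(gx),b(x')\rangle=2\Gamma(x,x')+e(x,x')+\bar\mu_{gx}-\bar\mu_{x'}-\int\|\gamma\|^2d\mu_{gx}-\int\|\gamma\|^2d\mu_{x'}.$$
The terms that depend on only one point cancel in (2). Thus
$$S(b)\succeq\Gamma(x,x')+\tfrac12e(x,x')-\tfrac12e(x,x).\tag{10}$$
We also record that
$$\Gamma(x,x')\ge\tfrac14\sum_{A,B}p_A(gx)\,p_B(x')\,(\max B-\min A)_+.\tag{11}$$

**Part 4. The Corrector.**

For a pair $\alpha=(A,B)$ of dyadic intervals and $x\in K$, put
$$\eta_\alpha(x)=\eta_A(x)\eta_B(gx),\qquad s_\alpha=8L\min(|A|,|B|)^{1/2}.$$
We use only the pairs for which $\eta_\alpha$ is not identically zero. For these, $A$ lies to the left of $B$, by (8). By (7) and (8), $\eta_\alpha(x)>0$ implies $\|v(x)\|\le s_\alpha$. If $v(x)\ne0$, then $\sum_\alpha\eta_\alpha(x)^2=1$, and otherwise this sum is $0$.

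By Kirszbraun's theorem, $g$ and $g^{-1}$ have $L$-Lipschitz extensions $G$ and $H$ to $\mathbb R^D$. Define $\phi_\alpha=\phi_\alpha^0+\phi_\alpha^1$, where
$$\phi^0_\alpha(z)=s_\alpha\,\eta_A(z)\,\eta_B(Gz)\,\theta\Big(\frac z{s_\alpha}\Big),\qquad\phi^1_\alpha(z)=s_\alpha\,\eta_A(Hz)\,\eta_B(z)\,\Theta\Big(\frac{Hz}{s_\alpha},\frac{z-Hz}{s_\alpha}\Big).$$
By Part 2 and Lemma A.2, each $\phi_\alpha$ is $cL^2\sqrt C$-Lipschitz. At most $32$ of them are nonzero at any point, and
$$\sum_\alpha\|\phi_\alpha(z)\|\le cL\sqrt{w(z)}.\tag{12}$$
Let $\phi=(\phi_\alpha)_\alpha$ be their concatenation. The product $\langle\phi(gx),\phi(x')\rangle$ splits into four sums.

*The intended sum* is $\sum_\alpha\langle\phi^1_\alpha(gx),\phi^0_\alpha(x')\rangle$. By Lemma A.2, it equals
$$\sum_\alpha\eta_\alpha(x)\eta_\alpha(x')\big[4s_\alpha^2+\langle v(x),x-x'\rangle+\varepsilon_\alpha\big],\qquad|\varepsilon_\alpha|\le d^2/8.$$
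Put $\kappa=\sum_\alpha\eta_\alpha(x)\eta_\alpha(x')\in[0,1]$. The contribution of this sum to $S(\phi)$ is
$$\succeq\ 2\sum_\alpha s_\alpha^2\big(\eta_\alpha(x)-\eta_\alpha(x')\big)^2-\kappa\langle v(x),x-x'\rangle-\tfrac18d^2.\tag{13}$$
If $v(x)\neq0$, then $1-\kappa=\sum_\alpha\eta_\alpha(x)(\eta_\alpha(x)-\eta_\alpha(x'))$. Apply Cauchy–Schwarz over the pairs with $\eta_\alpha(x)>0$, for which $s_\alpha\ge\|v(x)\|$. It shows that the first term of (13) is at least $2(1-\kappa)^2\|v(x)\|^2$. This bound is trivial if $v(x)=0$. So the right-hand sides of (4) and (13) add up to at least
$$\tfrac38d^2-(1-\kappa)\|v(x)\|\,d+2(1-\kappa)^2\|v(x)\|^2\ \ge\ \tfrac14d^2.$$

*The other three sums* have superscripts $(0,0)$, $(1,1)$ and $(0,1)$. The first two are at most $cL^2\sum_A|A|\,p_A(gx)p_A(x')$ in absolute value. The third is at most $cL^2\sum_{\alpha=(A,B)}|A|\,p_A(gx)p_B(x')$ in absolute value. In the last sum $\max B-\min A\ge|A|$, because $B$ lies to the right of $A$.

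By (11), these three sums are together bounded in absolute value by $c_0L^2\Gamma(x,x')$, with $c_0$ absolute. In particular, they vanish when $x'=x$. We conclude that
$$S(\mathrm{id})+S(\phi)\succeq\tfrac14d^2-c_0L^2\Gamma(x,x').\tag{14}$$

**Part 5. Reduction to Finite Dimension.**

In this part, $Z$ denotes numbers of the form $(2LC)^c$, with $c$ changing from line to line. They do not depend on the parameters $R$ and $J$ chosen below. Let $\sigma=\min(\|v(x)\|,\|v(x')\|)$. Since $v$ is $2L$-Lipschitz, (7)–(9) give
$$w(gx),\,w(x')\ge\frac{\sigma^2}Z,\qquad\sqrt{w(gx)w(x')}\le Z\sigma(\sigma+d),\qquad\operatorname{diam}(I_{gx}\cup I_{x'})\le Z(\sigma+d)^2.\tag{15}$$

Call two dyadic intervals **$J$-close** if $\operatorname{diam}(A\cup A')\le J\min(|A|,|A'|)$. By (15) with $x'=x$, the two intervals of any pair $\alpha$ are $Z$-close.

Fix $R\ge1$. Call $(x,x')$ **near** if $d\le R\sigma$, and **far** otherwise. Diagonal pairs are near.

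Consider a near pair with $\sigma>0$. Collect the intervals active at $gx$ or at $x'$, together with all their partners in pairs $\alpha$. By (15), these intervals have length at least $\sigma^2/Z$ and lie in one interval of length $ZR^2\sigma^2$. So we can fix an integer $J$ with $2R^2\le J\le ZR^2$, independent of the pair, such that any two of them are $J$-close.

Each dyadic interval is $J$-close to at most $cJ^2$ others. Colour the intervals greedily with $cJ^2$ colours, so that distinct $J$-close intervals have different colours. Colour $\alpha=(A,B)$ by the ordered pair of colours of $A$ and $B$. Define $\hat\phi$ by summing the $\phi_\alpha$ within each colour and concatenating these $cJ^4$ sums. By the bounded overlap, $\hat\phi$ is $cL^2\sqrt C$-Lipschitz.

*Near pairs.* Suppose $\sigma>0$. The indices $\alpha$ with $\phi_\alpha(gx)\ne0$ or $\phi_\alpha(x')\ne0$ all have different colours. Hence
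$$\langle\hat\phi(gx),\hat\phi(x')\rangle=\langle\phi(gx),\phi(x')\rangle.$$
Moreover, $e(x,x')=0$ by Lemma A.1(a). If $\sigma=0$, then $x'=x=gx$ and $w(x)=0$, so both statements are trivial.

*Far pairs.* By (12), (15) and Lemma A.1(b),
$$\big|\langle\hat\phi(gx),\hat\phi(x')\rangle-\langle\phi(gx),\phi(x')\rangle\big|\le Zd^2/R,\qquad|e(x,x')|\le ZJ^{-1/2}d^2\le Zd^2/R.$$

Now define
$$u(z)=\big(z,\ \hat\phi(z),\ \sqrt{c_0}\,L\,b(z)\big).$$
When (14) is added to $c_0L^2$ times (10), the terms with $\Gamma$ cancel. So $S(u)\succeq(\frac14-Z/R)d^2$. Choosing $R=8Z$ gives
$$S(u)\succeq\tfrac18d^2.\tag{16}$$
The encoder has distortion $\Lambda\le cL^2\sqrt C$. Its dimension is at most $D+cJ^4(4D+1)+4J+2\le(2LC)^cD$.

**Part 6. The Potential.**

Let $\beta=1/(8\Lambda^2)$ and $\tau=1/(32L^2\Lambda^2)$. Put
$$Q_x=u(gx)-\beta u(x),\qquad P_x=u(x)-\tau Q_x.$$
Then $\|Q_x-Q_{x'}\|\le2L\Lambda d$. By (16), every cycle satisfies
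$$\sum_n\langle Q_{x_n},P_{x_n}-P_{x_{n+1}}\rangle=S(u)-\frac\beta2\sum_n\|u(x_n)-u(x_{n+1})\|^2-\frac\tau2\sum_n\|Q_{x_n}-Q_{x_{n+1}}\|^2\ge0.$$
By Rockafellar (1966), a cyclically monotone set lies in the subdifferential of a closed proper convex function. Let $F$ be such a function, so that $Q_x\in\partial F(P_x)$.

The Moreau envelope $F_\tau(y)=\min_p[F(p)+\frac1{2\tau}\|y-p\|^2]$ is convex and $\frac1\tau$-smooth. Its gradient at $P_x+\tau Q_x=u(x)$ is $Q_x$. Hence $\psi=F_\tau+\frac\beta2\|\cdot\|^2$ has all the stated properties. $\square$

**Proof of Theorem 4.2.** This is the standard duality gap argument, which needs no densities. By strong convexity, the integrand against $u\circ\mathbb Q$ is at least the convex conjugate $\overline{\psi^\dagger}(y)$. By smoothness,
$$\psi^\dagger(p)+\overline{\psi^\dagger}(q)-\langle p,q\rangle\ge\frac1{2\mathcal B^\dagger}\|\nabla\psi^\dagger(p)-q\|^2.$$
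Substitute $p=u(x)$ and $q=u(gx)=\nabla\psi(p)$, and integrate over $\mathbb P$. This coupling is optimal, so $\int\langle p,q\rangle\,d\mathbb P=\mathrm{Corr}(u\circ\mathbb P,u\circ\mathbb Q)$. Applying $\mathrm{pr}$ gives the bound. The choice $\psi^\dagger=\psi$, $T=\nabla\overline\psi$ gives $\epsilon=0$. $\square$

### A.3 From Optimality to Recurrence

**Proof of Theorem 4.3.** By Theorem 4.1, we may replace the existence of an encoder by $C$-optimality for some $C$. Hyperbolic fixed points are isolated, so there are finitely many of them in $K$.

Suppose that $g$ is $C$-optimal and that $x$ is not fixed. By (6), we can choose $a\in(f_-(x),f_-(gx))$ different from the values of $f_-$ at the fixed points. Let $K_a=K\cap\{f_-\ge a\}$. By (6) again, $f_-\circ g>a$ on the compact set $K_a\cup\{x\}$. So a chain from $x$ with sufficiently small jumps enters $K_a$ and stays there. Since $x\notin K_a$, the point $x$ is not chain recurrent.

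Conversely, suppose that every chain recurrent point is fixed. At a hyperbolic fixed point $p$ with Jacobian $M$, there is a quadratic form with $q_p(M\xi)-q_p(\xi)\ge2\|\xi\|^2$. Indeed, take a multiple of
$$\sum_{k\ge1}\|M^{-k}\xi_u\|^2-\sum_{k\ge0}\|M^k\xi_s\|^2,$$
where $\xi_u$ and $\xi_s$ are the unstable and stable components of $\xi$. Choose a smooth, compactly supported $f$ equal to $q_p(\cdot-p)$ near each $p$.

On a small open neighbourhood $U$ of the fixed points, $f(gx)-f(x)\ge\|x-p\|^2$, while $\|v(x)\|$ and $\|\nabla f(gx)\|$ are $O(\|x-p\|)$. Taylor's formula at $gx$ then gives constants $Z_i$, depending on $g$, such that for all $x,x'\in K$,
$$\|v(x)\|^2\le Z_1\big(f(x')-f(x)\big)+Z_2\|gx-x'\|^2+Z_3\mathbf 1[x\notin U].\tag{17}$$

By compactness, there is $\delta>0$ such that no cycle with all jumps $\le2\delta$ meets $K\setminus U$. Cover $K\setminus U$ by $N_0$ subsets of diameter at most $\delta$.

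Consider a cycle with exactly $k$ jumps larger than $\delta$. If $k=0$, the cycle lies in $U$. Otherwise these jumps cut it into $k$ runs. A run visits each subset at most once, since two visits could be closed into a forbidden cycle. Hence
$$\#\{n:x_n\notin U\}\le N_0k\le N_0\delta^{-2}\sum_n\|gx_n-x_{n+1}\|^2.$$
Summing (17) over the cycle proves (3). $\square$

### A.4 Proofs of the Limitations

**Proof of Theorem 4.4(1).** Let $n=\lfloor D/2\rfloor$. By Whitney's theorem, $\mathbb{RP}^n$ embeds smoothly in $\mathbb R^D$. Let $Y=\mathbb{RP}^{n-1}\subset\mathbb{RP}^n$, and let $\nu$ be its normal line bundle within $\mathbb{RP}^n$. The class $a=w_1(\nu)$ generates the cohomology ring of $Y$ modulo $2$, so $a^{n-1}\ne0$.

Let $R_p$ be the reflection of $\mathbb R^D$ that reverses the line $\nu_p$. On a thin closed tubular neighbourhood $K$ of $Y$, define
$$g(p+\xi)=p+R_p\xi+z_0\qquad(p\in Y,\ \xi\perp T_pY).$$
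This is a smooth involution followed by a translation. It is therefore bi-Lipschitz, and $Dg(p)=R_p$ on $Y$. For large $\|z_0\|$ it is $2$-optimal, since all displacements and jumps lie within $\operatorname{diam}K$ of $\|z_0\|$.

Suppose that $g$ is cycle monotone under a continuous injective $u:\mathbb R^D\to\mathbb R^m$. For a continuous $h:Y\times S^{D-1}\to\mathbb R^D$ with $h(p,\xi)\ne h(p,-\xi)$, the map
$$F_h(p,\xi)=u(h(p,\xi))-u(h(p,-\xi))$$
is nowhere zero and odd in $\xi$. For small $\delta$, consider
$$h_0=\delta\xi,\qquad h_1=p+\delta\xi,\qquad h_2=g(p+\delta\xi),\qquad h_3=\delta R_p\xi.$$
The linear homotopies from $h_0$ to $h_1$ and from $h_2$ to $h_3$ keep antipodal points apart. The linear homotopy from $F_{h_1}$ to $F_{h_2}$ avoids zero, because cycles of length two give $\langle F_{h_1},F_{h_2}\rangle\ge0$. So $F_{h_0}(p,\xi)$ is homotopic to $F_{h_0}(p,R_p\xi)$ through odd, nowhere zero maps.

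Gluing the ends of this homotopy gives a fibrewise odd map to $S^{m-1}$ from the sphere bundle of
$$E=\nu^\perp\oplus(\nu\otimes\mu)\quad\text{over }Y\times S^1.$$
Here $\nu^\perp$ is the complement of $\nu$ in the trivial bundle $\mathbb R^D$, and $\mu$ is the Möbius bundle. The odd map induces a map $P(E)\to\mathbb{RP}^{m-1}$ that pulls back the tautological class to the tautological class $\zeta$ of $P(E)$. Therefore $\zeta^m=0$.

Put $e=w_1(\mu)$, so that $e^2=0$. The total Stiefel–Whitney class is
$$w(E)=\frac{1+a+e}{1+a}=1+\frac e{1+a},$$
and it equals its own inverse. By the projective bundle formula, the push-forward of $\zeta^{D-1+i}$ to the base is the degree $i$ part of $w(E)^{-1}$. For $i=n$, this is $ea^{n-1}\ne0$. Thus $\zeta^{D-1+n}\neq0$, and $m\ge D+n$. $\square$

**Proof of Theorem 4.4(2).** Fix $J$ in Lemma A.1 so that $\frac12|s-t|\le\|\gamma(s)-\gamma(t)\|^2\le2|s-t|$. For $t,a\in[0,1]$, write $[t,a]=(\gamma(t),a)\in\mathbb R^{4J+3}$. Let $\mathcal G$ consist of the pairs $([t,a],[t',a'])$ with $t'-t>(a-a')^2$. Any cyclic list of pairs $(x_n,y_n)\in\mathcal G$ satisfies
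$$\sum_n\|y_n-x_n\|^2\le3\sum_n(t_n'-t_n)=3\sum_n(t_n'-t_{n+1})\le6\sum_n\|y_n-x_{n+1}\|^2.$$
The set $\mathcal G$ is relatively open in $[0,1]^4$. It therefore has a countable dense subset that is the graph of an injective mapping $g$, and this mapping is $6$-optimal.

Suppose that $g$ is cycle monotone under an encoder $u$. We may take the range of $u$ to be separable. By continuity, $\langle u(y)-u(y'),u(x)-u(x')\rangle\ge0$ for all $(x,y),(x',y')\in\mathcal G$.

If $t'-t>(a-a')^2$, then both matchings of $\{[t,a],[t,a']\}$ with $\{[t',a],[t',a']\}$ lie in $\mathcal G$. Hence
$$\big\langle u[t,a]-u[t,a'],\ u[t',a]-u[t',a']\big\rangle=0.$$
Lipschitz curves in a Hilbert space are differentiable almost everywhere. Letting $a'\to a$, we find that the functions $a\mapsto\partial_au[t,a]$, for $t\in[0,1]$, are pairwise orthogonal in $L^2$. They are nonzero because $u$ is injective. A separable Hilbert space has no uncountable orthogonal family of nonzero vectors, so no such encoder exists.

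Finally, suppose that finite restrictions increasing to $g$ had encoders $u_k$ of bounded distortion. By Arzelà–Ascoli, the kernels $\langle u_k(z)-u_k(0),u_k(z')-u_k(0)\rangle$ would have a convergent subsequence. The limit is positive semidefinite, and its feature map would be an encoder under which $g$ is cycle monotone. This contradicts the previous paragraph. $\square$
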